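# A Short Proof of the Global Markov Property for Stochastic Difference Equations and their Full Time Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic difference equations indexed by the integers can be read as a causal model on an infinite graph, the full time graph. Hochsprung, Runge and Gerhardus showed that d-separation in this graph implies conditional independence for stationary, strongly mixing solutions that do not depend on future noise. Their proof projects the graph to finite mixed graphs and applies the Markov theory of such graphs. In this paper, we prove the same theorem by a short induction on the size of the conditioning set, carried out in the infinite graph itself. The base case follows from backward martingale convergence and the induction step from weak union. No Markov property for finite graphs is used. The proof needs stationarity and mixing only to make the remote past trivial. It therefore also covers stable vector autoregressive processes whose noise has no density.

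## 1 INTRODUCTION

In an acyclic structural causal model with finitely many variables and independent noise, d-separation implies conditional independence [Verma and Pearl, 1988, Lauritzen et al., 1990]. Time series indexed by $\mathbb{Z}$ fall outside this result. A variable can have infinitely many ancestors, there is no initial time from which to build the distribution, and a solution need not be a function of the noise.

Thams et al. [2022] proved a global Markov property for stable vector autoregressive (VAR) processes, and González-Pérez [2025] treated VARMA processes with instantaneous effects. The theorem for nonlinear equations is due to Hochsprung et al. [2024], and theirs is the only proof of it that we know. They establish a common cause principle, introduce finite cutoff graphs with bidirected edges, and verify an ordered local Markov property for these graphs. They then invoke the local-to-global theorem of Richardson [2003] and convert m-connecting paths of a cutoff graph into d-connecting paths of the full time graph.

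We show that only the first of these steps is needed. Once sets without a common ancestor are known to be independent, the conditioning variables can be added one at a time. Beyond elementary measure theory, the only result we use without proof is the backward martingale convergence theorem.

The ingredients have precedents, and our contribution is to combine them into a direct proof. Lemma 1 is the common cause principle of Hochsprung et al. [2024, Lemma 1], extended to noise vertices. We keep their idea of expressing both sets through the distant past and disjoint noise variables, but replace their estimates by one identity and a limit. Lemma 2 adapts a familiar fact from communication theory: two parties with independent inputs remain independent given the messages they exchange [see Sudan et al., 2020]. Removing a last vertex and applying the rules of conditional independence goes back to Verma and Pearl [1988]. Lemma 3 is a known reformulation of d-separation, which we reprove. It appears as an edge-deletion criterion in Darwiche [2009, Chapter 4] and Fritz and Klingler [2023], and as a splitting criterion for possibly infinite graphs in De Lara et al. [2021, Proposition 6]. Heymann et al. [2021] derive conditional independence from such splittings on countable probability spaces.

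**Section 2** states the model and the theorem. **Section 3** contains the proof. **Section 4** treats VAR processes, and **Section 5** concludes.

## 2 SETUP

**Section 2.1** fixes notation. **Section 2.2** recalls the model and the theorem of Hochsprung et al. [2024], and **Section 2.3** lists and discusses their remaining assumptions.

### 2.1 NOTATION

We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{dec}$ for parents, ancestors and descendants. Each vertex counts as its own ancestor and descendant. A set $A$ is *ancestral* if $\mathrm{pa}(A)\subseteq A$.

Paths are finite, repeat no vertex, and may consist of a single vertex. An inner vertex of a path is a *collider* if both of its edges on the path point to it, and a *non-collider* otherwise. A set $S_3$ *blocks* a path if some non-collider lies in $S_3$ or some collider has no descendant in $S_3$. It *d-separates* $S_1$ and $S_2$ if it blocks every path between them.

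For sets of random variables, possibly infinite or overlapping, $A\perp\!\!\!\perp B\mid C$ denotes conditional independence of the generated $\sigma$-algebras. We say that $A$ is *determined by* $B$ if each variable in $A$ almost surely equals a $\sigma(B)$-measurable one. We use two standard rules. If $A\perp\!\!\!\perp B\mid C$, then

- **(R1):** $A\perp\!\!\!\perp B\mid C\cup D$ whenever $D\subseteq A$ or $D\subseteq B$ (weak union), and
- **(R2):** $A'\perp\!\!\!\perp B'\mid C$ whenever $A'$ is determined by $A\cup C$ and $B'$ by $B\cup C$.

Indeed, the hypothesis says that $P(F\mid A\cup C)=P(F\mid C)$ for all $F\in\sigma(B)$. By the tower property, every $\sigma$-algebra between $\sigma(C)$ and $\sigma(A\cup C)$ gives this same conditional probability. Both rules follow from this and the symmetry in $A$ and $B$.

### 2.2 STOCHASTIC DIFFERENCE EQUATIONS AND THEIR GRAPHS

Let $\boldsymbol X_t=(X_t^1,\dots,X_t^d)$ and $\boldsymbol\epsilon_t=(\epsilon_t^1,\dots,\epsilon_t^d)$, $t\in\mathbb Z$, be the *endogenous* and the *noise* variables. Each component takes values in a finite set or a finite-dimensional real vector space. For measurable functions $f_i$, suppose that almost surely

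$$
X_t^i=f_i\big((\mathbf{PA}^i_{q_i})_{t-q_i},\dots,(\mathbf{PA}^i_0)_t,\ \epsilon_t^i\big)\qquad\text{for all } i \text{ and } t. \tag{1}
$$

Here, $(\mathbf{PA}^i_s)_{t-s}$ is a fixed tuple of components of $\boldsymbol X_{t-s}$.

**Definition 1** (Causal parents and full time graphs). An argument of $f_i$ in (1) is *superfluous* if there is a measurable $\tilde f_i$ that does not depend on this argument and satisfies $f_i(\cdot,e)=\tilde f_i(\cdot,e)$ for almost every value $e$ of $\epsilon_t^i$. The other arguments are the *causal parents* of $X_t^i$.

The *augmented full time graph* $\mathcal G$ has all $X_t^i$ and $\epsilon_t^i$ as vertices, with an edge into each $X_t^i$ from each of its causal parents. The *full time graph* is the subgraph induced by the endogenous vertices.

The first two assumptions are:

- **(A0):** The variables $\epsilon_t^i$ are mutually independent, and the law of $\boldsymbol\epsilon_t$ does not depend on $t$.
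- **(A1):** The full time graph is acyclic.

Noise vertices have no parents, so $\mathcal G$ is acyclic too.

**Substitution:** Each $X_t^i$ is determined by its parents in $\mathcal G$. To see this, intersect the finitely many full-probability sets of noise values from Definition 1. On this intersection, the superfluous arguments can be replaced by constants one after another without changing $f_i$. (For a superfluous noise argument, take the constant from the intersection.) Consequently:

- **(S):** A set $D$ of endogenous vertices whose times are bounded below is determined by $\mathrm{pa}(D)\setminus D$.

This follows by induction along a list of $D$ that is ordered by time and, using (A1), topologically within each time point.

We can now state the theorem. Assumptions (A2)–(A4) follow in Section 2.3.

**Theorem 1** (Global Markov property; Hochsprung et al., 2024, Theorem 1). *Let a solution of (1) satisfy (A0)–(A4). Let $S_1,S_2,S_3$ be finite disjoint sets of vertices of the full time graph, or of the augmented full time graph. If $S_3$ d-separates $S_1$ and $S_2$ in that graph, then $S_1\perp\!\!\!\perp S_2\mid S_3$.*

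### 2.3 FURTHER ASSUMPTIONS

Write $X_{\le n}$ for the set of endogenous variables at times $t\le n$, and define $X_{\ge n}$ likewise. The remaining assumptions are:

- **(A2):** The process $\{\boldsymbol X_t\}_{t\in\mathbb Z}$ is strictly stationary.
- **(A3):** For each $n\in\mathbb Z$, the set $X_{\le n}$ is independent of $\{\boldsymbol\epsilon_t\}_{t>n}$.
- **(A4):** The process $\{\boldsymbol X_t\}_{t\in\mathbb Z}$ is $\alpha$-strongly mixing: as $m\to\infty$,
$$
\alpha(m):=\sup_{E\in\sigma(X_{\le0}),\,F\in\sigma(X_{\ge m})}|P(E\cap F)-P(E)P(F)|\longrightarrow0 .
$$

**The remote past:** We use (A2) and (A4) only through the following classical consequence [see Bradley, 2005].

- **(T):** Every event in $\mathcal T:=\bigcap_{n\in\mathbb Z}\sigma(X_{\le n})$ has probability $0$ or $1$.

To derive it, let $E\in\mathcal T$ and $F\in\sigma(X_{\ge n})$. For every $m$ we have $E\in\sigma(X_{\le n-m})$, so stationarity gives $|P(E\cap F)-P(E)P(F)|\le\alpha(m)$. Hence $E$ is independent of the algebra $\bigcup_n\sigma(X_{\ge n})$, and therefore of the $\sigma$-algebra it generates. That $\sigma$-algebra contains $E$, so $P(E)=P(E)^2$.

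**Remark 1.** Hochsprung et al. [2024, footnote 8] leave open whether the theorem can fail when only (A2) is violated. It can. Let $\tau$ be uniform on $\{-1,0\}$ and independent of the noise, and put $X_t^1=X_t^2=\max(\tau-t,0)$. This solves $X_t^i=\max(X_{t-1}^i-1,0)$, whose full time graph consists of two disconnected chains. Assumptions (A1) and (A3) hold, and so does (A4) because $\boldsymbol X_t=0$ for $t\ge0$. Yet $X_{-1}^1=X_{-1}^2$ is not constant.

The example exploits that (A4) is anchored at time $0$. If (A4) is required uniformly in the anchor, the derivation of (T) no longer needs (A2).

## 3 PROVING THE GLOBAL MARKOV PROPERTY

**Section 3.1** shows that disjoint ancestral sets are independent (**Lemma 1**). **Section 3.2** extends this, conditionally on a finite set $Z$, to two sets that influence each other only through $Z$ (**Lemma 2**). **Section 3.3** obtains two such sets from d-separation (**Lemma 3**).

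Throughout, we assume only (A0), (A1), (A3) and (T). Graphical notions refer to $\mathcal G$ unless stated otherwise.

### 3.1 DISJOINT ANCESTRAL SETS ARE INDEPENDENT

The backward martingale convergence theorem [Durrett, 2019, Section 4.7] states that if $\sigma$-algebras $\mathcal F_n$ decrease to $\mathcal F_{-\infty}$ as $n\to-\infty$, then $P(E\mid\mathcal F_n)\to P(E\mid\mathcal F_{-\infty})$ almost surely for every event $E$.

**Lemma 1** (Common cause principle). *If $L$ and $R$ are disjoint ancestral sets, then $L\perp\!\!\!\perp R$.*

*Proof.* It suffices to consider events $E$ and $F$ that depend on finitely many vertices of $L$ and $R$, respectively. Let $n$ be any time before all these vertices. Let $N_L$ and $N_R$ be the sets of noise vertices later than $n$ in $L$ and in $R$.

The sets $N_L$ and $N_R$ are disjoint, so $X_{\le n}$, $N_L$ and $N_R$ are mutually independent by (A0) and (A3). In particular, $N_L\perp\!\!\!\perp N_R\mid X_{\le n}$. As $L$ is ancestral, (S) shows that its vertices later than $n$ are determined by $N_L\cup X_{\le n}$, and likewise for $R$. By (R2),

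$$
P(E\cap F)=\mathbb E\big[P(E\mid X_{\le n})\,P(F\mid X_{\le n})\big].
$$

As $n\to-\infty$, the two factors converge almost surely to $P(E\mid\mathcal T)$ and $P(F\mid\mathcal T)$, which equal $P(E)$ and $P(F)$ by (T). Bounded convergence gives $P(E\cap F)=P(E)P(F)$. □

### 3.2 CONDITIONING ON ONE VERTEX AT A TIME

**Definition 2** (Split). A *split for* a vertex set $Z$ is a pair $(L,R)$ of disjoint vertex sets such that

$$
Z\subseteq L\cup R,\qquad \mathrm{pa}(L)\subseteq L\cup Z,\qquad \mathrm{pa}(R)\subseteq R\cup Z .
$$

One may think of $L$ and $R$ as the computations of two parties, and of $Z$ as the values they announce.

**Lemma 2** (Splits give conditional independence). *If $(L,R)$ is a split for a finite set $Z$, then $L\perp\!\!\!\perp R\mid Z$.*

*Proof.* We use induction on $|Z|$. The case $Z=\emptyset$ is Lemma 1. Otherwise, by finiteness and acyclicity, there is a $z\in Z$ such that $D:=\mathrm{dec}(z)\setminus\{z\}$ does not meet $Z$. Put

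$$
L':=L\setminus D,\qquad R':=R\setminus D,\qquad Z':=Z\setminus\{z\}.
$$

Then $Z\subseteq L'\cup R'$. All children of vertices in $D\cup\{z\}$ lie in $D$, so no vertex of $L'\cup R'$ has a parent in $D\cup\{z\}$. Thus $(L',R')$ is a split for $Z'$, and the induction hypothesis gives $L'\perp\!\!\!\perp R'\mid Z'$. Since $z$ lies in $L'$ or in $R'$, rule (R1) gives

$$
L'\perp\!\!\!\perp R'\mid Z .
$$

The vertices of $L\cap D$ are endogenous and no earlier than $z$, and their parents outside $L\cap D$ lie in $L'\cup Z$. By (S), the set $L$ is therefore determined by $L'\cup Z$. Likewise, $R$ is determined by $R'\cup Z$. Rule (R2) gives $L\perp\!\!\!\perp R\mid Z$. □

### 3.3 d-SEPARATION IMPLIES A SPLIT

**Lemma 3.** *Let $S_1,S_2,S_3$ be disjoint, and let $S_3$ d-separate $S_1$ and $S_2$. Then there is a split $(L,R)$ for $S_3$ with $S_1\subseteq L$ and $S_2\subseteq R$.*

*Proof.* Let $\mathcal H$ be the subgraph induced by $A:=\mathrm{an}(S_1\cup S_2\cup S_3)$, with all edges that start in $S_3$ deleted. Let $L$ be the set of vertices joined to $S_1$ by a path in $\mathcal H$, and let $R:=A\setminus L$. Every parent of a vertex $v\in A$ lies in $S_3$ or is adjacent to $v$ in $\mathcal H$. Hence $(L,R)$ is a split for $S_3$, and $S_1\subseteq L$. It remains to show that $\mathcal H$ has no path from $S_1$ to $S_2$.

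Suppose otherwise, and choose such a path $\pi$ with the fewest colliders. An edge of $\mathcal H$ starts at each non-collider of $\pi$, so no non-collider lies in $S_3$. Since $\pi$ is blocked in $\mathcal G$, it has a collider $c$ with no descendant in $S_3$. As $c\in A$, there is a directed path $\rho$ from $c$ to $S_1\cup S_2$, by symmetry say to $S_1$. This path stays in $A$ and avoids $S_3$, so it lies in $\mathcal H$.

Let $w$ be the last vertex of $\pi$ that lies on $\rho$. It equals $c$ or comes after $c$ on $\pi$. Follow $\rho$ backwards from its end to $w$, and then continue along $\pi$. This is a path from $S_1$ to $S_2$ in $\mathcal H$, and it has no collider up to and including $w$. All its colliders are thus colliders of $\pi$ strictly after $c$, which contradicts the choice of $\pi$. □

*Proof of Theorem 1.* A noise vertex has no parent and at most one neighbour. Adding the noise vertices therefore creates no new paths between endogenous vertices and no new descendants of them. So d-separation in the full time graph implies d-separation in $\mathcal G$, and it suffices to treat $\mathcal G$.

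Condition (T) holds by Section 2.3. Lemma 3 provides a split $(L,R)$ for $S_3$ with $S_1\subseteq L$ and $S_2\subseteq R$. Lemma 2 gives $L\perp\!\!\!\perp R\mid S_3$, and hence $S_1\perp\!\!\!\perp S_2\mid S_3$. □

## 4 APPLICATION TO VAR PROCESSES

Section 3 proves Theorem 1 with (T) in place of (A2) and (A4). This condition is often easier to check than mixing.

**Corollary 1.** *Let a solution of (1) satisfy (A0) and (A1), and let each $\boldsymbol X_t$ be determined by $\{\boldsymbol\epsilon_s\}_{s\le t}$. Then the conclusion of Theorem 1 holds.*

*Proof.* Assumption (A3) follows from (A0). For each $n$, an event $E\in\mathcal T$ agrees up to a null set with some $E_n\in\sigma(\boldsymbol\epsilon_s:s\le n)$. Hence it agrees up to a null set with $\limsup_{n\to-\infty}E_n$, which is a tail event of the noise. Tail events of an independent sequence have probability $0$ or $1$ by Kolmogorov's zero-one law, so (T) holds. □

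Now consider the VAR equations

$$
\boldsymbol X_t=\boldsymbol A^{(1)}\boldsymbol X_{t-1}+\dots+\boldsymbol A^{(q)}\boldsymbol X_{t-q}+\boldsymbol\epsilon_t ,
$$

where the noise satisfies (A0) and has finite second moments. Assume stability, that is, $\det(\boldsymbol I-\sum_{k=1}^q\boldsymbol A^{(k)}\lambda^k)\neq0$ for all complex $\lambda$ with $|\lambda|\le1$. The stationary solution is the mean-square limit $\boldsymbol X_t=\sum_{j\ge0}\boldsymbol\Phi_j\boldsymbol\epsilon_{t-j}$ for suitable matrices $\boldsymbol\Phi_j$ [Lütkepohl, 2005, Chapter 2]. All edges of the full time graph point strictly forward in time, so (A1) holds and Corollary 1 applies.

This recovers the VAR result of Thams et al. [2022]. It does not require the noise density that Hochsprung et al. [2024, Remark 6] assume in order to verify (A4).

## 5 CONCLUSION AND OUTLOOK

The global Markov property for full time graphs, with or without noise vertices, reduces to the independence of disjoint ancestral sets. The reduction is an induction on the conditioning set and uses no assumption on the distribution. The infinite past enters only in the base case, through one martingale limit.

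To extend the theorem to other classes of solutions, it therefore suffices to prove Lemma 1 for them. A natural next case is that of solutions whose remote past is not trivial but consists of independent parts.
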